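# Wall-Clock Limits of Split-Client Methods for Second-Order Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the split-client model of Chayti and Jaggi, a gradient takes one unit of time and a Hessian takes $\tau$. We study the time needed to find a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\gamma I$, given exact oracles, an $L$-Lipschitz Hessian and initial gap $F_0$. Write $N_1=\sqrt LF_0/\varepsilon^{3/2}$ and $N_2=L^2F_0/\gamma^3$. Suppose that both exceed a constant multiple of $\tau$ and that the dimension $d$ is at least a fixed polynomial in $\tau,N_1,N_2$.

The optimal deterministic time is then $\Theta(\tau^{1/3}N_1+\tau N_2)$. Thus, at the classical tolerance $\gamma=\sqrt{L\varepsilon}$, no deterministic method improves on the order of blocking cubic Newton. The optimal randomized time is
$$\Theta\Big(\tau^{1/3}N_1+\min\big\{\tau N_2,\ \tau^{1/3}(\log d)^{2/3}N_1^{2/9}N_2^{7/9}\big\}\Big),$$
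provided $\gamma\gtrsim\sqrt{L\varepsilon}\,\min\{1,(\log d)/\tau\}^{1/5}$. The term $\tau^{1/3}N_1$ was known. We prove matching upper and lower bounds for the curvature terms, including the power of $\log d$.

## 1 Introduction

Second-order methods make the gradient small in few iterations, and they also leave saddle points. Cubic Newton does both in $O(N_1+N_2)$ iterations (Nesterov & Polyak, 2006). If each iteration waits for a Hessian, it takes time $O(\tau(N_1+N_2))$.

Chayti and Jaggi (2025) remove the wait by computing curvature in the background. They obtain a $\sqrt\tau$ speedup in a measure that combines the gradient norm and the smallest Hessian eigenvalue. However, that measure depends on their regularization parameter, which grows with the delay. Their method is assessed at curvature tolerance of order $\sqrt{\tau L\varepsilon}$, and the blocking baseline at $\sqrt{L\varepsilon}$. For prescribed tolerances, their theorem gives time $O(\sqrt\tau N_1+\tau^2N_2)$.

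This leads to our question: *how much time can any split-client method save when the curvature tolerance is held fixed?*

For the gradient norm alone, the optimal time is $\tau^{1/3}N_1$ (Chen et al., 2026; Wu et al., 2026). One might expect curvature to add $\tau^{1/3}N_2$. That guess is polynomially too small for deterministic methods, and can be polynomially too large for randomized ones.

We make three **contributions**. All concern exact oracles. The lower bounds require small tolerances and polynomially high dimension, as specified in (A4).

1. **No deterministic speedup at saddle points.** Every deterministic method needs time $\Omega(\tau N_2)$. This can be attained together with the optimal first-order term.

2. **A faster randomized method.** We use slack in the gradient tolerance to keep the iterates near the point where the Hessian was computed. The curvature term then has a mixed dependence $\varepsilon^{-1/3}\gamma^{-7/3}$. With enough slack, its dependence on the delay falls to $\tau^{1/5}$.

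3. **A matching randomized lower bound.** In the range (A5), which contains every $\gamma\ge\sqrt{L\varepsilon}$, this method is optimal up to an absolute constant. The proof constructs many saddle points that share one quadratic form, yet whose escape directions cannot be computed in advance or simultaneously.

## 2 Problem Setup

We minimize a possibly nonconvex $f:\mathbb R^d\to\mathbb R$, starting from $x_0=0$. Time is discrete, and $\tau\ge1$ is an integer. A method may submit arbitrary points to two clients.

- The **gradient client** accepts one point at each time $t$. It returns the value and gradient at time $t+1$.
- The **curvature client** handles one job at a time. For a point submitted at time $t$, it returns the Hessian and its eigendecomposition at time $t+\tau$.

The Hessian at $x_0$ is free. Methods know the problem parameters and use exact arithmetic, and only oracle time is charged.

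**The method.** We describe it for $L=1$, which is arranged by dividing $f,F_0,\varepsilon,\gamma$ by $L$. Set
$$r=\tfrac18\min\{\sqrt\varepsilon,\gamma\},\qquad b=\frac{\varepsilon}{2r},\qquad \psi(h)=rb^2\Big(\sqrt{1+\|h\|^2/b^2}-1\Big).$$

> **Algorithm 1: Anchored descent with curvature tests**
>
> **Input:** a target decrease $D>0$. Set $x\leftarrow x_0$.
>
> 1. Start an epoch. Set $a\leftarrow x$, $c\leftarrow0$ and $g=f+\psi(\cdot-a)$. Request $H=\nabla^2f(a)$ and wait for it.
> 2. While $c+\psi(x-a)<D$:
>    - Apply Lemma A.1 to $g$ at $x$, obtaining $x^+$ and $\bar y$.
>    - If $\|\nabla g(\bar y)\|>3r^2$, set $x\leftarrow x^+$ and $c\leftarrow c+r^3$.
>    - Otherwise, run a *curvature test* at $x$.
>      - If it declares $\nabla^2g(x)\succeq-\frac\gamma2I$, output $\bar y$.
>      - If it returns a unit $v$ with $v^\top\nabla^2g(x)v\le-\gamma/4$, choose its sign so that $\langle\nabla g(x),v\rangle\le0$. Set $x\leftarrow x+\gamma v/8$ and $c\leftarrow c+\gamma^3/768$.
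> 3. Return to step 1.

The deterministic version performs the test by requesting a fresh Hessian. The randomized version uses only gradients and the stale matrix $H$ (Lemma A.2).

**Remark.** Neither version uses function values. The only subproblems are trust-region problems in the eigenbasis of $H$, so no further decomposition is needed.

## 3 Related Work

**Lazy and delayed Hessians.** Doikov et al. (2023) analyze cubic Newton with reused Hessians, and Chayti and Jaggi (2025) analyze its asynchronous counterpart. Both obtain a square-root dependence on the Hessian cost for the gradient norm. Adil et al. (2025) improve it to a cube root, and Chen et al. (2026) remove their logarithmic factors. Wu et al. (2026) prove the matching lower bound, which we import. These three results concern first-order stationarity.

**Algorithmic ingredients.** Lemma A.1 is a local version of the method of Chen et al. (2026), which builds on Cutkosky et al. (2023) and Jiang et al. (2025). Alternating descent with a negative-curvature search follows Carmon et al. (2018). Random-start polynomial iteration is classical (Kuczyński & Woźniakowski, 1992), as is proximal regularization. The new element is the choice of anchor $\psi$, which turns the two tolerances into a bound on staleness.

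**Lower bounds at saddle points.** Our scalar chain follows Carmon et al. (2020) and the negative-curvature chain of Arjevani et al. (2020). Dragomir et al. (2026) show that deterministic Hessian-vector methods can need order $d$ queries at a single saddle. Simchowitz et al. (2018) show that a factor $\log d$ is necessary for randomized eigenvector computation. We need to force that factor repeatedly within one smooth objective.

**Proof techniques.** Zhou (2026) links quadratic blocks through nonlinear readouts, and Wu et al. (2026) let many tasks share a matrix. We use both ideas. Our reduction from adaptive queries to spans of Gaussian vectors follows the block Krylov reduction of Chewi et al. (2023).

**Summary.** Earlier work settles the first-order term. To our knowledge, neither curvature term below was previously determined.

## 4 Theoretical Analysis

### 4.1 Assumptions

Besides $N_1$ and $N_2$, we use
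$$\ell=\log(1+d+\tau+N_2),\qquad s=\frac\tau\ell,\qquad E=\frac{L\varepsilon}{\gamma^2}=\Big(\frac{N_2}{N_1}\Big)^{2/3}.$$

- **(A1) Smoothness.** $\nabla^2f$ is $L$-Lipschitz in operator norm.
- **(A2) Initial gap.** $f(0)-\inf f\le F_0$.
- **(A3) Oracles.** The clients are exact and operate as in Section 2.
- **(A4) Large instances (lower bounds only).** For a sufficiently large absolute constant $C_\star$, we have $\min\{N_1,N_2\}\ge C_\star\tau$ and $d\ge(\tau+N_1+N_2)^{C_\star}$.
- **(A5) Tolerance range (randomized lower bound only).** $E\le\max\{1,s\}^{2/5}$.

**Discussion.** Exact curvature is also the setting of the wall-clock comparison of Chayti and Jaggi. Under (A4), $\ell=\Theta(\log d)$. No bound on $\|\nabla^2f\|$ is assumed. All implicit constants are absolute.

### 4.2 Optimality Measure

Call $x$ an *$(\varepsilon,\gamma)$-point* if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\gamma I$. Chayti and Jaggi use
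$$\mu_\rho(x)=\max\big\{\|\nabla f(x)\|^{3/2},\ -\lambda_{\min}(\nabla^2f(x))^3/\rho^{3/2}\big\}.$$
The condition $\mu_\rho(x)\le\varepsilon^{3/2}$ says exactly that $x$ is an $(\varepsilon,\sqrt{\rho\varepsilon})$-point. In that case $E=L/\rho$, so (A5) holds for every $\rho\ge L$.

Let $T_{\rm det}$ be the least time by which some deterministic method outputs an $(\varepsilon,\gamma)$-point for every admissible $f$. Define $T_{\rm rand}$ likewise for randomized methods that succeed with probability at least $2/3$.

### 4.3 Minimax Complexity

**Theorem 4.1 (Deterministic methods).** *Under (A1)–(A3),*
$$T_{\rm det}=O\big(\tau+\tau^{1/3}N_1+\tau N_2\big).$$
*If (A4) also holds, then $T_{\rm det}=\Theta(\tau^{1/3}N_1+\tau N_2)$.*

**Theorem 4.2 (Randomized methods).** *Under (A1)–(A3),*
$$T_{\rm rand}=O\Big(\tau+\tau^{1/3}N_1+\min\big\{\tau N_2,\ \tau^{1/3}\ell^{2/3}N_1^{2/9}N_2^{7/9}+\tau^{1/5}\ell^{4/5}N_2\big\}\Big).$$
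*If (A4) and (A5) also hold, then*
$$T_{\rm rand}=\Theta\Big(\tau^{1/3}N_1+\min\big\{\tau N_2,\ \tau^{1/3}\ell^{2/3}N_1^{2/9}N_2^{7/9}\big\}\Big).$$

**Interpretation.** Take $L=\gamma=1$. To change the Hessian by $\kappa$, an objective must lead the method over a distance $\kappa$. A ramp steep enough to contain no acceptable point spends about $E\kappa$ of the initial gap.

After the ramp, each saddle costs $\sqrt\kappa\,\ell$ gradients and a constant amount of gap. About $s/\sqrt\kappa$ saddles therefore fill the time until the next Hessian arrives. Minimizing $E\kappa+s/\sqrt\kappa$ gives a decrease of $E^{1/3}s^{2/3}$ per delay period, which is the mixed term. A deterministic method can instead be held at a single saddle for the whole period.

The proofs are in Appendix A. The lower bounds for the curvature terms hold even if a new Hessian job may start at every step. They also exclude every submitted point, so they apply to guarantees on the average of $\mu_\rho$ over the iterates.

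### 4.4 Wall-Clock Comparison

Assume (A1)–(A4) and $\tau\ge\ell$. For the target $\mu_\rho\le\varepsilon^{3/2}$, the best possible speedups over the blocking time $\tau(N_1+N_2)$ are as follows.

| Parameter of the measure | Deterministic | Randomized |
|---|---|---|
| $\rho=(\ell/\tau)^{2/5}L$ | $\Theta(1)$ | $\Theta((\tau/\ell)^{4/5})$ |
| $\rho=L$ | $\Theta(1)$ | $\Theta((\tau/\ell)^{2/3})$ |
| $\rho\ge\tau^{4/9}L$ | $\Theta(\tau^{2/3})$ | $\Theta(\tau^{2/3})$ |

**The $\sqrt\tau$ speedup.** The last row contains the value $\rho=20\tau L$ used by Chayti and Jaggi. Their time bound $O(\sqrt\tau N_1)$ is deterministically attainable exactly when $\rho=\Omega(\tau^{1/3}L)$.

**Dimension-free guarantees.** At $\rho=L$, randomization gains only a constant factor once $\log d\ge\tau$.

**Asynchronous versus blocking methods.** Algorithm 1 waits for every Hessian. Wherever our bounds match, overlapping the two clients therefore improves the worst-case time by at most a constant factor.

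## 5 Limitations and Future Work

- **Very loose gradient tolerances.** Outside (A5), we do not prove a matching randomized lower bound.
- **Moderate dimension.** We have not optimized the exponent in (A4). Smaller dimensions may allow faster methods.
- **Inexactness and tuning.** The randomized test uses accurate finite differences, and Algorithm 1 uses $L$ and $\tau$. Noisy oracles and unknown parameters are not covered.

## 6 Conclusion

With exact oracles in high dimension, delayed curvature affects the two parts of second-order stationarity differently. Deterministic methods can share a Hessian among many descent steps, but need a new one for each saddle. Randomized methods can share it among saddles too. In the range (A5), Theorem 4.2 determines that saving up to a constant factor.

## References

- D. Adil, B. Bullins, A. Sidford, C. Zhang (2025). Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
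- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. COLT.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2018). Accelerated methods for nonconvex optimization. *SIAM J. Optim.*
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- E. M. Chayti, M. Jaggi (2025). A split-client approach to second-order optimization. arXiv:2510.15714. We refer to the version with this title.
- L. Chen, C. Liu, L. Luo, J. Zhang (2026). Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan (2023). Query lower bounds for log-concave sampling. FOCS.
- A. Cutkosky, H. Mehta, F. Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML.
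- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
- N. Doikov, E. M. Chayti, M. Jaggi (2023). Second-order optimization with lazy Hessians. ICML.
- R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal (2026). A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494.
- R. Jiang, A. Mokhtari, F. Patitucci (2025). Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. STOC.
- J. Kuczyński, H. Woźniakowski (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*
- Y. Nesterov, B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
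- W. Wu et al. (2026). Gradient–Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
- D. Zhou (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

## A Missing Proofs

Below, $C$ denotes an absolute constant that may change between occurrences, and $\mathsf T_k$ is the Chebyshev polynomial of degree $k$.

### A.1 Upper Bounds

In this subsection $L=1$.

**Lemma A.1 (Descent).** *Let $g$ have a $2$-Lipschitz Hessian. Suppose $\|\nabla^2g-H\|\le\Delta$ on the ball $B(x,r)$, where $\Delta\ge r$. With $O(\sqrt{\Delta/r})$ gradients, one can deterministically find $x^+,\bar y\in B(x,r)$ such that*
$$g(x^+)\le g(x)-r\|\nabla g(\bar y)\|+2r^3.$$

*Proof.* Let $k=\lceil\sqrt{\Delta/r}\rceil$. Start from $x_0=x$ and $w_0=d_0=e_0=0$. For $i=1,\dots,k$, put $p_i=\nabla g(x_{i-1}+w_{i-1}/2)$ and choose
$$w_i\in\arg\min_{\|w\|\le r/k}\Big\{\langle p_i+e_{i-1},w\rangle+\tfrac14(w-w_{i-1})^\top(H+2\Delta I)(w-w_{i-1})\Big\}.$$
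Then set
$$d_i=w_i-w_{i-1},\quad y_i=x_{i-1}+\tfrac12w_i,\quad x_i=x_{i-1}+w_i,\quad e_i=\nabla g(y_i)-p_i-\tfrac12Hd_i.$$
All queries lie in $B(x,r)$, so $\|e_i\|\le\Delta\|d_i\|/2$.

Fix $v$ with $\|v\|\le r/k$, and define
$$\Phi_i=\tfrac\Delta2\|w_i-v\|^2-\langle e_i,w_i-v\rangle+\tfrac\Delta4\|d_i\|^2\ge0.$$
First-order optimality of $w_i$, followed by $|\langle e_{i-1},d_i\rangle|\le\frac\Delta4(\|d_{i-1}\|^2+\|d_i\|^2)$, gives
$$\langle\nabla g(y_i),w_i-v\rangle\le\langle e_i-e_{i-1}-\Delta d_i,\,w_i-v\rangle\le\Phi_{i-1}-\Phi_i.$$
Let $\bar p$ be the average of the $\nabla g(y_i)$. Sum over $i$, use $\Phi_0\le r^3/2$, and take $v$ of norm $r/k$ opposite to $\bar p$. This yields
$$\sum_i\langle\nabla g(y_i),w_i\rangle\le-r\|\bar p\|+r^3/2.$$
The midpoint rule gives $g(x_i)-g(x_{i-1})\le\langle\nabla g(y_i),w_i\rangle+\|w_i\|^3/12$. If $\bar y$ is the average of the $y_i$, Taylor expansion at $\bar y$ gives $\|\bar p-\nabla g(\bar y)\|\le r^2$. Take $x^+=x_k$. ∎

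**Lemma A.2 (Randomized test).** *Let $g$ have a $2$-Lipschitz Hessian, and let $A=\nabla^2g(x)$ satisfy $\|A-H\|\le\Delta$, where $\Delta\ge\gamma$. For $0<p\le1/2$, the curvature test can be performed with*
$$O\Big(\sqrt{\Delta/\gamma}\,\log\frac{d\Delta}{p\gamma}\Big)$$
*gradients. A returned direction is always valid. A false declaration has probability at most $p$.*

*Proof.* If $\lambda_{\min}(H)<-2\Delta$, return the corresponding eigenvector. Otherwise put
$$P=H+4\Delta I\succeq2\Delta I,\qquad M=P^{-1/2}\big(A+\tfrac\gamma4I\big)P^{-1/2}.$$
Then $-\frac32I\preceq M\preceq I$. Any $z$ with $z^\top Mz<0$ yields a valid direction, by normalizing $P^{-1/2}z$.

Suppose $\lambda_{\min}(A)<-\gamma/2$. Its unit eigenvector $w$ has $w^\top Pw\le5\Delta$, so $\lambda_{\min}(M)\le-\nu$, where $\nu=\gamma/(20\Delta)$. Draw a uniform unit vector $\xi$ and form
$$z=\mathsf T_k(I-2M)\xi,\qquad k=\Big\lceil\frac1{2\sqrt\nu}\log\frac{16d}{\nu p^2}\Big\rceil.$$
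With probability at least $1-p$, the squared component of $\xi$ along a bottom eigenvector of $M$ is at least $p^2/d$. The nonnegative eigenvalues contribute at most $1$ to $z^\top Mz$. Since $\mathsf T_k(1+2\nu)\ge e^{k\sqrt\nu}/2$, we get $z^\top Mz\le1-4=-3$.

Replace each product $Aw$ by $(\nabla g(x+hw)-\nabla g(x))/h$, which has error at most $h\|w\|^2$. We have known bounds on $\|M\|$ and $\|P^{-1}\|$. Hence $h$ can be chosen from $k$ and $\Delta$ alone so that the computed quadratic form is within $1/2$ of both $z^\top Mz$ and $\tilde z^\top M\tilde z$, where $\tilde z$ is the computed vector. If the computed form is at most $-1$, return the direction given by $\tilde z$. Otherwise make the declaration. ∎

**Correctness of Algorithm 1.** Direct differentiation gives $\|\nabla\psi\|\le\varepsilon/2$ and $0\preceq\nabla^2\psi\preceq rI$. Moreover, $\nabla^2\psi$ is Lipschitz with constant at most $3r/b\le1$, so $g$ has a $2$-Lipschitz Hessian.

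Inside the loop $\psi(x-a)<D$, which implies $\|x-a\|\le\sqrt{2D/r}+2D/\varepsilon$. Thus $\|\nabla^2g-H\|\le\Delta$ on $B(x,r)$, where
$$\Delta=\sqrt{2D/r}+2D/\varepsilon+2r.$$

A descent step lowers $g$ by at least $r^3$. A curvature step lowers it by at least
$$\tfrac\gamma8(\gamma/8)^2-\tfrac13(\gamma/8)^3=\gamma^3/768\ge\tfrac23r^3.$$
Hence $f(x)\le f(a)-c-\psi(x-a)$. Every completed epoch lowers $f$ by at least $D$, so there are at most $1+F_0/D$ epochs.

After a correct declaration, $\|\nabla f(\bar y)\|\le3r^2+\varepsilon/2\le\varepsilon$ and $\nabla^2f(\bar y)\succeq-(\gamma/2+2r)I\succeq-\gamma I$.

**Cost of an epoch.** Suppose $D\ge r^3$, so that $\Delta=O(D/r^2)$. An epoch contains at most $1+768D/\gamma^3$ tests. Its calls to Lemma A.1 cost
$$O\big((D/r^3)\sqrt{\Delta/r}\big)\le O\big((D/r^3)^{3/2}\big).\tag{1}$$

*Deterministic version.* Take $D=D_{\rm det}:=\min\{\tau^{2/3}\varepsilon^{3/2},\gamma^3\}$. Then $1\le D/r^3\le512\tau^{2/3}$, and an epoch has $O(1)$ tests. Each epoch therefore takes time $O(\tau)$. This proves the upper bound in Theorem 4.1.

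*Randomized version.* Let
$$D_{\rm rand}=\min\big\{\tau^{2/3}\varepsilon^{3/2},\ \gamma^3E^{1/3}s^{2/3},\ \gamma^3s^{4/5}\big\}.$$
If $D_{\rm rand}<\gamma^3$, then $D_{\rm rand}\le D_{\rm det}$, and we run the deterministic version.

Otherwise take $D=D_{\rm rand}\ge\gamma^3\ge D_{\rm det}$. For either value of $r$ we have $\gamma\le\Delta=O(\sqrt{D/\gamma}+D/\varepsilon)$. Consequently,
$$\frac D{\gamma^3}\sqrt{\frac\Delta\gamma}=O\Big((D/\gamma^3)^{5/4}+(D/\gamma^3)^{3/2}E^{-1/2}\Big)=O(s).\tag{2}$$
There are at most $769(\tau+N_2)$ tests in total. Taking $p=1/(2400(\tau+N_2))$ gives failure probability below $1/3$.

By (2), $\Delta/\gamma=O(\tau^2)$, so the logarithm in Lemma A.2 is $O(\ell)$. The tests in one epoch then cost $O(s\ell)=O(\tau)$. The descent cost is also $O(\tau)$: use (1) if $r=\sqrt\varepsilon/8$, and (2) if $r=\gamma/8$.

In both cases the total time is $O(\tau+\tau F_0/\max\{D_{\rm det},D_{\rm rand}\})$. Since $E^{-1/3}N_2=N_1^{2/9}N_2^{7/9}$, this is the upper bound in Theorem 4.2. ∎

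### A.2 Lower-Bound Preliminaries

**Scaling.** Suppose $g$ has a $C_0$-Lipschitz Hessian, with $C_0\ge1$, and $g(0)-\inf g\le N_2/C_0^2$. Then
$$f(x)=\frac{C_0^2\gamma^3}{L^2}\,g\Big(\frac{Lx}{C_0\gamma}\Big)$$
satisfies (A1) and (A2). Each $(\varepsilon,\gamma)$-point of $f$ gives an $(E,1)$-point of $g$. It therefore suffices to construct hard functions $g$ with $C_0$ absolute.

**Building blocks.** Fix even, nonnegative $C^\infty$ functions $\Psi,\phi,\chi$, nondecreasing on $[0,\infty)$ and constant on $[2,\infty)$, such that:

- $\Psi=0$ on $[0,1/2]$, $\Psi$ is convex on $[-1,1]$, $\Psi(1)=1$, and $\Psi\le2$;
- $\phi(t)=t^2/2$ on $[0,1]$, and $\phi'(t)\le t$ for $t\ge0$;
- $\chi=0$ on $[0,1]$, and $\chi=1$ on $[2,\infty)$.

For a vector $y$, write $\Psi(y)=\Psi(\|y\|)$, and similarly for $\phi$ and $\chi$. These radial functions have derivatives of order at most three bounded independently of the dimension. The function $\Psi$ is convex on the unit ball. Also, $\phi(y)\le\min\{2,\|y\|^2/2\}$, and $\nabla\phi(y)=\alpha y$ for some $\alpha\in[0,1]$.

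**Sums.** Suppose every term of a sum has third derivative bounded by $C$, and every coordinate occurs in at most five terms. Let $h_\iota$ be the restriction of $h$ to the coordinates of term $\iota$. The third derivative of the sum along $h$ is at most
$$C\sum_\iota\|h_\iota\|^3\le5C\|h\|^3.\tag{3}$$

### A.3 The Deterministic Curvature Term

**Proposition A.3.** *Under (A1)–(A4), $T_{\rm det}=\Omega(\tau N_2)$.*

*Proof.* For orthonormal $v_1,\dots,v_M$, set $z_0=1$, $z_j=\langle v_j,x\rangle$ and
$$g_i(x)=-2\sum_{j=1}^i\Psi(z_{j-1})\phi(z_j).$$
By (3), $g_M$ has an $O(1)$-Lipschitz Hessian. Its gap is at most $8M$, so we may take $M=\Theta(N_2)$.

Suppose $z_M=0$, and let $j$ be the first index with $|z_j|<1$. Then
$$v_j^\top\nabla^2g_M(x)v_j=-2\Psi(z_{j-1})-2\Psi''(z_j)\phi(z_{j+1})\le-2,$$
where the last term is absent if $j=M$. So $x$ is not an $(E,1)$-point.

If $z_{i+1}=\dots=z_M=0$, the value and gradient of $g_M$ agree with those of $g_i$, and its Hessian agrees with that of $g_{i+1}$.

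Choose $v_1$ arbitrarily. For $i=1,\dots,M-1$, use $g_i$ to answer the gradient queries submitted during $[(i-1)\tau,i\tau)$ and the Hessian queries delivered during that interval. Then choose $v_{i+1}$ orthogonal to the earlier $v_j$ and to all points submitted so far. This is possible because $d\ge M+2M\tau$.

A Hessian submitted in one interval is delivered in the next. All answers, including the initial Hessian, are therefore those of $g_M$. Treating the output as a submitted point, we see that any output before time $(M-1)\tau$ has $z_M=0$. ∎

### A.4 The Randomized Curvature Term

**Proposition A.4.** *Under (A1)–(A5),*
$$T_{\rm rand}=\Omega\Big(\frac{\tau N_2}{1+E^{1/3}s^{2/3}}\Big).$$

The objective has $S$ *stages*, each lasting one delay period. A stage consists of a ramp, which switches on a quadratic form, followed by $m$ *levels*. Passing a level requires finding a hidden saddle direction.

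A method could flatten a saddle by moving in irrelevant directions. To prevent this from producing an acceptable point, each level has $J$ *cells*. Flattening one cell activates the next, and flattening all of them makes the gradient large.

#### Parameters

For a large absolute constant $C_2\ge10^4$, set
$$n=\lfloor\sqrt d\rfloor,\qquad \kappa=C_2\big(1+E+(s/E)^{2/3}\big),\qquad k=\Big\lfloor\frac{\sqrt\kappa\log n}{96}\Big\rfloor,\qquad m=\lceil\tau/k\rceil.$$
Then $m\le1+Cs/\sqrt\kappa$, with $C$ independent of $C_2$, and $s\le(\kappa/C_2)^{5/2}$. Assumption (A5) gives $E+E^2\le2(1+E^{1/3}s^{2/3})$. Hence, for $C_2$ large enough,
$$m\le\kappa^2,\qquad m+E\kappa=O(1+E^{1/3}s^{2/3}).\tag{4}$$
Let $S=\lfloor c_0N_2/(1+E^{1/3}s^{2/3})\rfloor$ for a small absolute $c_0>0$. The denominator is at most $2\tau$, so $S\ge1$ by (A4).

Define the absolute constants
$$c_\Psi=\sup_{t>0}\Psi'(t)/t,\qquad K=128c_\Psi+1,\qquad R_0=16+2\sqrt{(K+2)c_\Psi}.$$
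Set $R_1=C_1\kappa$ and $J=\lceil R_1^2\rceil$. The absolute constant $C_1$ is chosen after Lemma A.5.

#### Cells

Let $\beta_0^2,\dots,\beta_k^2$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[16,\kappa-1]$, with $\beta_p>0$. A cell vector has the form
$$x=\big(z,(y_p,y_p')_{p=0}^k\big),\qquad z\in\mathbb R,\quad y_p,y_p'\in\mathbb R^n.$$
Define a symmetric matrix $A$ and an orthogonal projector $\Pi$ by
$$x^\top Ax=\sum_p\|\beta_py_p-y_p'\|^2,\qquad \Pi x=\big(z,(y_p,0)_p\big).$$
Then $0\preceq A\preceq\kappa I$. Put $B=(I-A/\kappa)^{1/2}$. Since $\|\beta_py_p-y'_p\|^2+\|y'_p\|^2\ge8\|y_p\|^2$,
$$x^\top(2I+A-b\Pi)x\ge\|x\|^2+(1-b)z^2\qquad(0\le b\le9).\tag{5}$$

The saddle direction will be the coordinate vector $e_z$. Until the cell is activated, only $A$ acts on it, and $e_z$ is one of many vectors in $\ker A$. This is what defeats precomputation.

#### The objective

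We need two more smooth even functions, both nondecreasing on $[0,\infty)$.

First, fix $\theta$ that vanishes on $[-1,1]$, satisfies $\theta'(z)\ge9z$ on $[2,2R_0]$, and is constant beyond $3R_0$.

Second, let $c_1=2+4\sup|\phi''|$. The ramp $\varrho$ vanishes on $[-1/2,1/2]$, is convex on $[-1,1]$, and satisfies
$$\varrho''=c_1\text{ on }[1,2+E],\qquad \varrho'\ge2E\text{ on }[2+E,2\kappa],$$
$$\varrho\le C(1+E\kappa),\qquad |\varrho''|+|\varrho'''|\le C.$$
To construct it, take the continuous piecewise linear function that is zero until $3/4$ and rises with slope $c_1$ until $3+E$. Let it fall with slope $-c_1$ to height $2E$, stay there until $2\kappa+1$, and fall with slope $-c_1$ to zero. Extend it oddly, mollify with an even kernel of radius $1/8$, and integrate from zero.

Stage $\sigma\in[S]$ has a scalar $u$ and, for each $(i,j)\in[m]\times[J]$, a scalar $w_{ij}$ and a cell vector $x_{ij}$. We usually suppress $\sigma$. Write $w$ and $x$ for the concatenations within the stage, and $z_i=(z_{ij})_{j\le J}$. The matrix $B$ acts on $x$ cell by cell.

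The entrance gate is $a=1$ in the first stage. In later stages it is $a=\Psi(z_{\sigma-1,m})$, where $z_{\sigma-1,m}$ belongs to the last level of the preceding stage. The other gates are
$$a_{11}=\chi(u/\kappa),\qquad a_{i1}=\Psi(z_{i-1})\quad(i\ge2),$$
$$a_{ij}=\Psi(w_{i,j-1})\,\Psi(\Pi x_{i,j-1}/R_0)\quad(j\ge2).$$
Let $G=\sum_\sigma G_\sigma$, where
$$\begin{aligned}G_\sigma={}&2a\phi(u)+\varrho(u)+\kappa R_1^2\,\chi(u/\kappa)\,\phi(Bx/R_1)\\&+\sum_{i,j}\Big[(K+2)a_{ij}\phi(w_{ij})+4R_0^2\,\Psi(w_{ij})\,\phi(\Pi x_{ij}/R_0)-\theta(z_{ij})\Big].\end{aligned}$$
We call the third term the *switch*.

Split $\mathbb R^d=\mathcal U\oplus\mathcal W\oplus\mathcal X$ into three coordinate blocks of nearly equal size. They contain the $u$-, $w$- and cell coordinates, respectively. All remaining coordinates are *padding*. With $\eta=E/(4\kappa)$, define
$$Q(X)=\tfrac\eta2\|X_{\mathcal U}\|^2+\tfrac K2\|X_{\mathcal W}\|^2+\tfrac{\kappa+2}2\|X_{\mathcal X}\|^2,$$
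$$g=Q-\omega G,\qquad \omega(X)=1-\chi(X/R).$$

The function $G$ and its first two derivatives are bounded by $B_0=CS(\kappa^3+mJ)$. Take $R$ to be a sufficiently large constant multiple of $B_0/\eta$. Then
$$\|X\|\ge R\quad\Longrightarrow\quad\|\nabla g(X)\|\ge\eta R-CB_0>E.\tag{6}$$

The switch has amplitude $O(\kappa^3)$ and varies on scale $\kappa$, so its third derivative is $O(1)$. The same bound holds for the other terms. By (3) and the choice of $R$, the Hessian of $g$ is $O(1)$-Lipschitz.

Finally, $1/E\le N_1^{2/3}$ and $E\le\tau$. Thus $\kappa,m,J,S,R$ are bounded by a fixed power of $\tau+N_1+N_2$, and $k\le\sqrt\kappa\log d$. By (A4), all coordinates fit, each block has at least $n$ padding coordinates, and
$$n^{1/8}>8R\sqrt\kappa.\tag{7}$$

#### Geometry

**Lemma A.5 (Confinement).** *If $\|X\|<R$, then every stage satisfies*
$$\|x\|+\|w\|\le C\big(\|\nabla g(X)\|+\sqrt m\big),$$
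*where $C$ does not depend on $C_1$.*

*Proof.* Let $\Gamma_{ij}$ be $\nabla_{x_{ij}}g$ without the contribution of the exit gate $\Psi(z_i)$. The omitted contributions have norm $O(1)$ per level, hence $O(\sqrt m)$ per stage. Differentiation gives
$$\Gamma_{ij}=\big(2I+(1-t)\kappa I+tA-b\Pi\big)x_{ij}+\theta'(z_{ij})e_z,$$
where $0\le t\le1$ and
$$0\le b\le8+4(K+2)c_\Psi/R_0^2\le9.$$
Moreover, $b=0$ if $|w_{ij}|\le1/2$ or $\|\Pi x_{ij}\|\ge2R_0$.

We have $(1-t)\kappa I+tA\succeq A$. By (5) and the choice of $\theta$,
$$\langle\Gamma_{ij},x_{ij}\rangle\ge\|x_{ij}\|^2-32,$$
and the term $32$ can be dropped when $|w_{ij}|\le1/2$. Therefore $\|x_{ij}\|\le2\|\Gamma_{ij}\|$ whenever $\|x_{ij}\|\ge8$ or $|w_{ij}|\le1/2$. In all cases,
$$\|x_{ij}\|\le2\|\Gamma_{ij}\|+16|w_{ij}|.\tag{8}$$

Next, with the convention $w_{i,J+1}=0$,
$$\begin{aligned}\partial_{w_{ij}}g={}&Kw_{ij}-(K+2)a_{ij}\phi'(w_{ij})\\&-\Psi'(w_{ij})\Big[4R_0^2\phi(\Pi x_{ij}/R_0)+(K+2)\Psi(\Pi x_{ij}/R_0)\phi(w_{i,j+1})\Big].\end{aligned}$$
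If $a_{ij}=0$ and $\|x_{ij}\|<8$, the bracket is at most $128$. Then $|w_{ij}|\le|\partial_{w_{ij}}g|$ by the choice of $K$.

Otherwise we still have $|w_{ij}|\le|\partial_{w_{ij}}g|+C$. In this case either $j=1$, or one of $x_{ij},x_{i,j-1}$ has norm at least $8$, so that its $\Gamma$ has norm at least $4$. Thus, with $\Gamma_{i0}=0$, we always have
$$|w_{ij}|\le|\partial_{w_{ij}}g|+C\big(\|\Gamma_{ij}\|+\|\Gamma_{i,j-1}\|+\mathbf 1_{j=1}\big).$$
Square and sum this inequality, and then use (8). ∎

Since $E\le\kappa$ and $m\le\kappa^2$, we can now fix $C_1$ so that $\|\nabla g(X)\|\le E$ forces $\|x\|<R_1$ in every stage.

**Lemma A.6 (Gap and acceptable points).** *We have $g(0)-\inf g\le CS(m+E\kappa)$. Every $(E,1)$-point satisfies $\|X\|<R$ and $\|z_{S,m}\|\ge1$.*

*Proof.* The function $g$ is coercive and $g(0)=0$. At a minimizer, (6) and Lemma A.5 give $\|x\|^2+\|w\|^2\le Cm$ in each stage. The switch is at most $\kappa\|x\|^2/2$, so it is absorbed by $Q$. The rest of $G_\sigma$ is at most $C(1+E\kappa+\|x\|^2+\|w\|^2)$. This proves the gap bound.

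Now suppose $\|\nabla g(X)\|\le E$, so that $\|X\|<R$. Suppose also that $\|z_{S,m}\|<1$. We exhibit a second derivative below $-1$.

Take the first stage with $\|z_m\|<1$. Its entrance gate satisfies $a\ge1$.

- If $|u|\le1$, then $\partial_u^2g\le\eta-2<-1$.
- If $1\le|u|\le2+E$, then $\partial_u^2g\le\eta+4\sup|\phi''|-c_1<-1$.
- The range $2+E\le|u|\le2\kappa$ is impossible. Every term of $G$ is nondecreasing in $|u|$, so $|\partial_ug|\ge2E-2\eta\kappa>E$ there.

It remains to consider $|u|>2\kappa$. Since $\|x\|<R_1$, the quadratic term in $x$ minus the switch locally equals
$$\sum_{i,j}\Big(\|x_{ij}\|^2+\tfrac12x_{ij}^\top Ax_{ij}\Big).$$
Let $i$ be the first level with $\|z_i\|<1$. Let $j$ be its first cell with $|w_{ij}|<1$ or $\|\Pi x_{ij}\|<R_0$. Such a cell exists because $JR_0^2>R_1^2$. These choices ensure $a_{ij}\ge1$.

If $|w_{ij}|<1$, every gate depending on $w_{ij}$ is locally convex in it and multiplies a nonnegative term of $G$. Hence
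$$\partial_{w_{ij}}^2g\le K-(K+2)a_{ij}\le-2.$$
Otherwise $\Psi(w_{ij})\ge1$ and $\|\Pi x_{ij}\|<R_0$. Both gates depending on $z_{ij}$ are locally convex in it, and $\theta$ vanishes near $z_{ij}$. Hence
$$\partial_{z_{ij}}^2g\le2-4\Psi(w_{ij})\le-2.\qquad∎$$

By (4), the gap is admissible for the scaling in Section A.2 once $c_0$ is small enough.

#### Information

Present the method with $Z\mapsto g(U^\top Z)$, where $U$ consists of independent Haar orthogonal matrices on $\mathcal U,\mathcal W,\mathcal X$. Treat the output as a submitted point. At most $q=2S\tau$ points are submitted before time $S\tau$.

**Lemma A.7 (Slow discovery).** *Fix the method's random seed. With probability at least $9/10$, every point $Z$ submitted before time $S\tau$ has a preimage $X=U^\top Z$ with $\|X\|\ge2R$ or $\|z_{S,m}\|<1/2$.*

*Proof.* **Step 1: sample the rotation during the run.** Call a subspace *split* if it is a direct sum of subspaces of the three blocks. We maintain a split subspace $V$ on which $U$ has been sampled. Given the history, $U$ is uniform among the block-diagonal orthogonal maps with that restriction. Let $\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors in $\mathbb R^d$.

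When the $l$-th point $Z$ is submitted, its projection onto $UV$ has a known preimage. In each block, the preimage of the remainder is uniform on a sphere in that block's part of $V^\perp$. We generate its direction by projecting $\xi_l$ onto this space. Thus $X=U^\top Z$ lies in $V$ plus the span of the three block components of $\xi_l$. Add the block components of $X$ to $V$.

When an answer is due, add to $V$ the block components of $\nabla g(X)$, or of the range of $\nabla^2(\omega G)(X)$, as appropriate. Sample $U$ on the enlarged space. This determines the answer, because $U$ commutes with $\nabla^2Q$.

Both operations sample from the correct conditional distribution. The process therefore has the law of the true run.

**Step 2: a good event.** In each cell, write the $(y_p,y'_p)$ component of $\xi_l$ as
$$\frac{(\xi^0_{lp},\ \beta_p\xi^0_{lp})+(\beta_p\xi^1_{lp},\ -\xi^1_{lp})}{\sqrt{1+\beta_p^2}}.$$
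Here $\xi^0_{lp},\xi^1_{lp}\in\mathbb R^n$ are independent standard Gaussians. Denote the $z$-coordinate of $\xi_l$ in this cell by $\zeta_l$. We require the following.

- For every cell and every $p$, the $n\times2q$ matrix with columns $\xi^0_{lp},\xi^1_{lp}$ has least singular value at least $\sqrt n/2$.
- The same bound holds for the restrictions of $\xi_1,\dots,\xi_q$ to $n$ fixed padding coordinates of $\mathcal U$, and likewise of $\mathcal W$.
- The squares of all the $u$-, $w$- and $z$-coordinates of all the $\xi_l$ sum to at most $\sqrt n$.

An $n\times h$ standard Gaussian matrix has least singular value below $\sqrt n-\sqrt h-t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). By (A4), $2q\le n/16$, so each of the $SmJ(k+1)+2$ matrices fails with probability at most $e^{-n/32}$. By Markov's inequality, the last condition fails with probability at most $3qSmJ/\sqrt n$.

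Under (A4), these probabilities sum to at most $1/10$. The rest of the proof is deterministic on the good event.

**Step 3: polynomial spaces in a cell.** Let $Y_p=\operatorname{span}_l\xi^1_{lp}$. Define $M_e$ as the space of cell vectors satisfying
$$z=\sum_lP_l(0)\zeta_l,\qquad (y_p,y_p')\in\sum_l\frac{\big(P_l(\beta_p^2)\xi^0_{lp},\ \beta_p\tilde P_l(\beta_p^2)\xi^0_{lp}\big)}{\sqrt{1+\beta_p^2}}+Y_p\times Y_p$$
for all $p$, for some polynomials $P_l,\tilde P_l$ of degree at most $e$. Let $M_\circ\subseteq M_0$ be the subspace in which $P_l=\tilde P_l$ are constants. It contains the cell component of every $\xi_l$.

Both $A$ and $\Pi$ preserve $Y_p\times Y_p$. On polynomials in the variable $\lambda$, they act by
$$A:(P,\tilde P)\mapsto\big(\lambda(P-\tilde P),\ \tilde P-P\big),\qquad \Pi:(P,\tilde P)\mapsto(P,0).$$
These formulas also give the correct $z$-coordinate. Consequently,
$$AM_\circ\subseteq M_\circ,\qquad AM_e\subseteq M_{e+1},\qquad \Pi M_e\subseteq M_e.\tag{9}$$

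Consider Lagrange interpolation at the nodes $\beta_p^2$. The values of the basis polynomials at zero alternate in sign, as do the Chebyshev values at the nodes. Their absolute values therefore sum to
$$\mathsf T_k\Big(1+\frac{32}{\kappa-17}\Big)\le e^{12k/\sqrt\kappa}\le n^{1/8}.$$
Hence $P(0)^2\le n^{1/4}\sum_pP(\beta_p^2)^2$ whenever $\deg P\le k$.

For $x\in M_k$, the singular-value bound gives
$$\|x\|^2\ge\sum_p\|y_p\|^2\ge\frac n{4\kappa}\sum_{p,l}P_l(\beta_p^2)^2.$$
By Cauchy–Schwarz and $\sum_l\zeta_l^2\le\sqrt n$,
$$|z|\le2\sqrt\kappa\,n^{-1/8}\|x\|\qquad(x\in M_k).\tag{10}$$

**Step 4: a schedule of subspaces.** Write each time $t<S\tau$ as
$$t=(\sigma-1)\tau+(i-1)k+e,\qquad 0\le e<k,\quad 0\le(i-1)k+e<\tau.$$
Since $mk\ge\tau$, we have $i\le m$. Call level $(\sigma,i)$ *current*. In lexicographic order, earlier levels are *past* and later ones are *future*.

Define a split subspace $V_t$ by its three parts.

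- In $\mathcal U$, take the span of the components of all $\xi_l$ and the coordinate vectors of $u_1,\dots,u_\sigma$.
- In $\mathcal W$, take the span of the components of all $\xi_l$ and the $w$-coordinate vectors of past and current levels.
- In $\mathcal X$, take the direct sum of the padding, all past cells, $M_e$ in each current cell, and $M_\circ$ in each future cell.

These spaces increase with $t$ and contain every $\xi_l$.

Let $X\in V_t$ with $\|X\|<2R$. In $\mathcal U$ and in $\mathcal W$, the padding condition bounds the coefficient vector of the $\xi_l$ by $2\|X\|/\sqrt n$. Hence each $u$-coordinate of a later stage and each future $w$-coordinate is at most $2n^{-1/4}\|X\|<1/2$ in absolute value. By (10) and (7), every current or future level has
$$\|z_{\sigma',i'}\|\le2\sqrt\kappa\,n^{-1/8}\|X\|<\tfrac12.\tag{11}$$

It follows that $G_{\sigma'}$ vanishes near $X$ for every $\sigma'>\sigma$. Within stage $\sigma$, the gates of future levels vanish near $X$, and so do the $\theta$-terms of current and future levels.

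Thus the $\mathcal U$- and $\mathcal W$-components of $\nabla G(X)$ lie in $V_t$. In a future cell, its component is a linear combination of $x$ and $Ax$. In a current cell, it is a linear combination of $x$, $Ax$ and $\Pi x$. Also, $\nabla\omega(X)$ is a multiple of $X$, and $\nabla Q(X)\in V_t$. By (9),
$$\nabla g(X)\in V_{t+1}.$$

The range of $\nabla^2(\omega G)(X)$ lies in the span of $X$ and the coordinates of stages $1,\dots,\sigma$. All these stages are past at time $t+\tau$, so
$$\operatorname{range}\nabla^2(\omega G)(X)\subseteq V_{t+\tau}.$$
Both inclusions also hold when $\|X\|\ge2R$, since $\omega G$ and its derivatives then vanish. We need them only for answers delivered before time $S\tau$.

The free initial Hessian reveals only the coordinate $u_1$, which belongs to $V_0$. By induction, $V\subseteq V_t$ at time $t$, and every preimage submitted at that time lies in $V_t$. Level $(S,m)$ is never past before time $S\tau$, so (11) proves the lemma. ∎

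*Proof of Proposition A.4.* By Lemmas A.6 and A.7, a method that stops before time $S\tau$ fails with probability at least $9/10$ over $U$ and its seed. Some fixed $U$ therefore gives at least this failure probability. Apply the scaling of Section A.2 and the definition of $S$. ∎

### A.5 Proof of Theorems 4.1 and 4.2

For the first-order term we use Theorem 3.1 of Wu et al. (2026), stated here in our notation.

> There are absolute constants $a,c,C,N_*>0$ with the following property. Let $N_1\ge N_*$ and $d\ge C\log(2+N_1)$, and let $h\ge1$ be an integer with $h+1\le aN_1$. Suppose a randomized algorithm makes at most $h$ Hessian queries and, for every $f$ satisfying (A1) and (A2), finds a point with $\|\nabla f\|\le\varepsilon$ with probability at least $2/3$. Then its worst-case number of value-and-gradient queries is at least
> $$c\min\big\{N_1d^{1/3},\ N_1^{3/2}/\sqrt{h+1}\big\}.$$

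A method running for time $T$ receives at most $T$ gradients and $h=\lfloor T/\tau\rfloor+1$ Hessians. If $h+1>aN_1$, then (A4) gives $T=\Omega(\tau N_1)$. Otherwise,
$$T\ge cN_1d^{1/3}\qquad\text{or}\qquad T^2(T/\tau+2)\ge c^2N_1^3.$$
Since $d\ge\tau$ and $N_1\ge\tau$, every case gives $T=\Omega(\tau^{1/3}N_1)$.

Together with Proposition A.3 and Section A.1, this proves Theorem 4.1.

The bound in Proposition A.4 has order
$$\min\big\{\tau N_2,\ \tau^{1/3}\ell^{2/3}N_1^{2/9}N_2^{7/9}\big\}.$$
It remains to compare it with the upper bound under (A5). If $s\ge1$, then $E^{1/3}s^{2/3}\le s^{4/5}$, so the mixed term dominates $\tau^{1/5}\ell^{4/5}N_2$. If $s<1$, then $E\le1$, and the minimum equals $\tau N_2$ in both bounds. This proves Theorem 4.2. ∎
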